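# On the Freezing of Linear Critics under Disagreement Discrepancy Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of distribution shift on a classifier can be assessed by training a *critic* to agree with it on source data and to disagree with it on target data. A recent surrogate for this *disagreement discrepancy* rewards the critic for moving probability off the reference label, without saying where that probability should go. We ask what a linear critic does with this freedom when the number of classes $K$ is large. For a shift that multiplies the variance of Gaussian noise features by $\sigma^2$, with $K^{\sigma^2-1}\to m>1$, we find an exact phase boundary. With equal source and target weights it lies at $m_c=r^2\approx 9.866$, where $(1+1/r)^{r+1}=r$. For $m\le m_c$, every asymptotic minimizer gives the reference label a probability tending to $\sqrt m/(1+\sqrt m)$ on the source and to $1/(1+\sqrt m)$ on the target. Its confidence therefore separates the domains perfectly. Yet its discrepancy tends to zero, while the best linear critic attains $(m-1)m^{-m/(m-1)}$. For $m>m_c$, the confidence cannot concentrate. We also show that adding Gumbel noise to the biases turns the concentrated minimizers into optimal critics, and that a small target weight makes this work for every $m$.

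## 1 Introduction

A deployed classifier usually meets data that differ from its training data, and labels for the new data are rarely available. Disagreement discrepancy measures the possible damage without such labels. One searches for a critic that follows the deployed model on the source distribution and contradicts it on the target distribution. The idea underlies error bounds (Rosenfeld & Garg, 2023), tests for harmful shift (Ginsberg et al., 2023) and the training of diverse ensembles (Pagliardini et al., 2023).

The search is carried out with a surrogate objective. Marchant et al. (2026) replaced the convex disagreement losses of Rosenfeld and Garg and of Ginsberg et al. by $-\log(1-p_y)$, where $p_y$ is the probability that the critic gives to the reference label. By design, this loss ignores how the other $K-1$ classes share the remaining mass. Their theory treats unrestricted critics, for which every way of sharing costs the same. Their error-bound experiments, however, use linear critics. There each rival class supplies one more linear measurement of the input, so the sharing affects what the critic can detect. This leads to our question: *what does a linear critic do with its rival classes when it minimizes this surrogate?*

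We study the question for a shift that inflates Gaussian noise features. Two strategies compete. The critic can pool many small rival probabilities, which averages out the noise. It can instead let the largest few dominate, which responds more strongly to the shift but fluctuates from one input to the next. Following the terminology of the random energy model, we call the loss of concentration *freezing*.

Our main result determines exactly when freezing occurs, for every weighting of source and target. The minimization is over all linear critics, with no restriction on the norms or angles of their weights. Before freezing, we identify the limiting value of the surrogate and the limiting confidence of every minimizer. These minimizers recognize almost every target input, but when the target weight is at most one they almost never change their prediction.

The lost discrepancy can be recovered. A random perturbation of the biases converts any such minimizer into a linear critic of asymptotically maximal discrepancy. The convex disagreement losses admit no such repair, because their minimizers ignore the noise features altogether.

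## 2 Related Work

We draw on the theory of surrogate losses and on results about Gaussian extremes.

### 2.1 Surrogates and Disagreement Discrepancy

Classical consistency theory compares a surrogate with its target over all measurable predictors (Zhang, 2004; Bartlett et al., 2006). Its conclusions need not survive a restriction of the hypothesis class (Long & Servedio, 2013), which motivates $\mathcal H$-consistency bounds (Awasthi et al., 2022).

Disagreement discrepancy descends from the $\mathcal H\Delta\mathcal H$-divergence of Ben-David et al. (2010). The closest work to ours is that of Marchant et al. (2026), who analyze its surrogates by optimizing separately at each input. That method is unavailable for linear critics, and we do not use their consistency theorem. We know of no earlier description of the minimizers of their nonconvex surrogate over a linear class.

### 2.2 Gaussian Extremes and Polytopes

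Sums of exponentials of independent Gaussians form the random energy model of Derrida (1981), whose low-temperature limits are stable laws (Bovier et al., 2002). Our explicit critics are instances of this model. The difficulty lies in excluding all correlated alternatives. We also use the Gumbel-max identity (see Hazan & Jaakkola, 2012).

A linear critic agrees with a fixed label on a polytope with fewer than $K$ facets. Nazarov's inequality bounds the Gaussian surface area of such a set by $\sqrt{2\log K}+2$ (Nazarov, 2003; Klivans et al., 2008; Chernozhukov et al., 2017; see Cattaneo et al., 2025, for refinements). De et al. (2023) bound its sensitivity to dilation by $O(\log K)$, which suggests our scaling of $\sigma$. As a tool, we prove a form of this bound that is tight for independent coordinates. The proof uses Nazarov's prisms, a Brownian entropy formula (see Lehec, 2013), noise decorrelation in the spirit of Chatterjee (2014), and an analogue of Talagrand's positivity principle (see Panchenko, 2007).

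## 3 Problem Setting and Preliminaries

All limits are taken as $K\to\infty$. We write $X$ for a standard Gaussian vector, and $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

### 3.1 Models

**Definition 1 (Noise shift).** An input is a pair $(y,x)\in\{1,\dots,K\}\times\mathbb R^n$ with $n\ge K$, and the reference model predicts $y$. Under both the source $S$ and the target $T$, the label $y$ has an arbitrary law $\pi$ and is independent of $x$. The noise $x$ has law $N(0,I)$ under $S$ and $N(0,\sigma^2I)$ under $T$. The quantities $n,\pi,\sigma$ may depend on $K$, subject to
$$K^{\sigma^2-1}\to m\in(1,\infty).$$

The class $\mathcal H$ consists of the linear critics $f(y,x)=Be_y+Wx$, where $B\in\mathbb R^{K\times K}$, $W\in\mathbb R^{K\times n}$ and $e_y$ is the one-hot encoding of $y$. We call the entries of $B$ biases. A critic predicts the smallest index of a largest logit, denoted $\mathsf Af$.

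### 3.2 Disagreement Discrepancy and Surrogates

The disagreement discrepancy of a critic is
$$\mathrm d[f]=T(\mathsf Af\ne y)-S(\mathsf Af\ne y).$$
Let $p_y$ be the softmax probability of the reference label. The critic's *odds* against that label are
$$u=\frac{1-p_y}{p_y}=\sum_{c\ne y}e^{f_c-f_y}.$$
For a fixed target weight $\alpha>0$, the surrogate of Marchant et al. (2026) is
$$\hat{\mathrm d}_\alpha[f]=-\mathbb E_S\log p_y-\alpha\,\mathbb E_T\log(1-p_y)=\mathbb E_S\log(1+u)+\alpha\,\mathbb E_T\log(1+1/u).$$
Odds below one force agreement. For $K>2$, odds above one do not force disagreement.

**Definition 2 (Minimizing sequence).** Critics $f_K\in\mathcal H$ form a minimizing sequence if $\hat{\mathrm d}_\alpha[f_K]-\inf_{\mathcal H}\hat{\mathrm d}_\alpha\to0$.

## 4 Linear Critics with Many Classes

We first rewrite the surrogate in terms of zero-one agreement rates. We then compute the largest discrepancy available to a linear critic, locate the freezing transition, and show how to recover an optimal critic from a surrogate minimizer.

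### 4.1 Reformulation of the Surrogate

Let $\xi_1,\dots,\xi_K$ be independent with $\Pr(\xi_c\le z)=\exp(-e^{-z})$. For $\lambda>0$, define the *rounded critic*
$$f^\lambda_c(y,x)=f_c(y,x)+(\xi_c+\log\lambda)\mathbf 1_{c\ne y}.$$
The noise is drawn once and changes only $B$, so $f^\lambda\in\mathcal H$. Put $\mathcal L_S(\lambda)=\mathbb E_Se^{-\lambda u}$ and $\mathcal L_T(\lambda)=\mathbb E_Te^{-\lambda u}$.

**Lemma 3.** *The expected agreement rates of $f^\lambda$ on $S$ and $T$ are $\mathcal L_S(\lambda)$ and $\mathcal L_T(\lambda)$. Moreover,*
$$\hat{\mathrm d}_\alpha[f]=\int_0^\infty\Big[e^{-\lambda}\big(1-\mathcal L_S(\lambda)\big)+\alpha(1-e^{-\lambda})\mathcal L_T(\lambda)\Big]\frac{d\lambda}{\lambda}.\tag{1}$$

*Proof.* At a fixed input, $f^\lambda$ agrees with probability $\prod_{c\ne y}\exp(-\lambda e^{f_c-f_y})=e^{-\lambda u}$. Equation (1) follows from Tonelli's theorem and $\int_0^\infty(e^{-a\lambda}-e^{-b\lambda})\,d\lambda/\lambda=\log(b/a)$. ∎

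The surrogate is thus a mixture of true error rates of the rounded critics. The predictions of $f$ itself do not appear in it.

### 4.2 What Linear Critics Can Attain

Our first tool limits how quickly agreement can decay as the noise grows. It is proved in Appendices A and B, and the other results of this section are proved in Appendix C.

**Lemma 4.** *Let $\sigma_K\ge1$ and $(\sigma_K^2-1)\log K\to s\in[0,\infty)$. Uniformly over all dimensions and all intersections $A$ of at most $K$ halfspaces,*
$$\Pr(\sigma_KX\in A)\ge\Pr(X\in A)^{e^s}-o(1).$$

Conditioning on $y$ and $\xi$ and applying Jensen's inequality gives, uniformly over $\mathcal H$,
$$\mathcal L_T(\lambda)\ge\mathcal L_S(\lambda)^m-o(1).\tag{2}$$
Critics with orthogonal weights attain equality.

**Lemma 5.** *For all $c_0>0$ and $\beta>1$ there are critics $f_K\in\mathcal H$ with*
$$\mathcal L_S(\lambda)\to\exp(-c_0\lambda^{1/\beta}),\qquad \mathcal L_T(\lambda)\to\exp(-mc_0\lambda^{1/\beta}),$$
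*such that $\limsup\hat{\mathrm d}_\alpha[f_K]$ is at most the integral (1) evaluated at these limits.*

These lemmas give the benchmark for any surrogate.

**Proposition 6.** *We have $\sup_{\mathcal H}\mathrm d\to\Delta(m):=\max_{0\le p\le1}(p-p^m)=(m-1)m^{-m/(m-1)}$.*

Convex disagreement losses, including those of Rosenfeld & Garg (2023) and Ginsberg et al. (2023), attain none of it.

**Proposition 7.** *Pair cross-entropy with a nonnegative disagreement loss that is convex in the logits. For all $K$, $\sigma$ and $\alpha$, the softmax output of every minimizer over $\mathcal H$ is independent of $x$. In particular, the minimizer and all its roundings have discrepancy zero.*

### 4.3 The Freezing Transition

Suppose that the odds concentrate at a value $c$ on the source. By (1) and (2), the surrogate is then asymptotically at least $\log(1+c)+\alpha\log(1+1/(mc))$. This expression is minimized at the positive root $u_S$ of
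$$u_S(1+mu_S)=\alpha(1+u_S).\tag{3}$$
Set
$$u_T=mu_S,\qquad R^\star=\log(1+u_S)+\alpha\log(1+1/u_T).$$
Our main result, proved in Appendix D, says exactly when fluctuating odds can improve on $R^\star$.

**Theorem 8.** *Let $\alpha>0$ and $m>1$, and consider the condition*
$$\log\Big(1+\frac1{u_S}\Big)+u_T\log\Big(1+\frac1{u_T}\Big)\ \ge\ \log m.\tag{$\star$}$$

1. *If $(\star)$ holds, then $\inf_{\mathcal H}\hat{\mathrm d}_\alpha\to R^\star$. Along every minimizing sequence, the odds converge in probability to $u_S$ under $S$ and to $u_T$ under $T$.*
2. *If $(\star)$ fails, then $\limsup_K\inf_{\mathcal H}\hat{\mathrm d}_\alpha<R^\star$. No minimizing sequence has a subsequence along which the odds converge in probability to a constant under $S$.*

The proof of the first part evaluates the critic at noise levels other than those of $S$ and $T$. The quantiles of its rounded margin are concave in the noise level, and Lemma 4 bounds them at every level. Averaging these bounds over a geometrically distributed level reproduces the first-order optimality condition of the surrogate. The mean of that random level is the left side of $(\star)$.

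**Corollary 9.** *If $\alpha\le1$ and $(\star)$ holds, then every minimizing sequence satisfies*
$$S(\mathsf Af_K\ne y)\to0,\qquad T(\mathsf Af_K\ne y)\to0.$$
*For $\alpha=1$ we have $u_S=m^{-1/2}$ and $u_T=m^{1/2}$, and $(\star)$ holds exactly when $m\le m_c=r^2$, where $r\approx3.1410$ solves $(1+1/r)^{r+1}=r$.*

For example, take $\alpha=1$ and $m=9$. In the limit, the trained critic gives the reference label probability $3/4$ on the source and $1/4$ on the target. The rival classes hold three quarters of the mass on the target, but none overtakes the reference label. The discrepancy is zero, although $\Delta(9)\approx0.675$ is available. Meanwhile the test $p_y<1/2$ identifies the domain with vanishing error. By Proposition 6, the disagreements of a linear critic can never do so.

### 4.4 Recovering an Optimal Critic

In the concentrated phase, (2) is tight for every $\lambda$. Rounding therefore extracts all of the available discrepancy.

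**Corollary 10.** *Suppose $(\star)$ holds, and let $\lambda=(\log m)/(u_T-u_S)$. For every minimizing sequence,*
$$\sup_{\mathcal H}\mathrm d-\mathrm d[f_K^\lambda]\to0$$
*in probability over the rounding. Condition $(\star)$ holds whenever $\alpha m\le2$.*

Both corollaries are proved in Appendix D. In this model, the weight $\alpha$ need not match the weight in the true objective. It can be lowered to avoid freezing, after which $\lambda$ sets the balance between source and target.

## 5 Conclusion

Under a Gaussian noise shift, linear critics trained with the loss $-\log(1-p_y)$ undergo a transition whose location we have determined exactly. Before the transition, the critic learns a perfect domain detector, which convex losses cannot do. For $\alpha\le1$ this detector is visible only in the critic's confidence, and rounding the biases is enough to obtain maximal discrepancy.

Our results concern population minimizers in a stylized model, and we give no convergence rates. In the frozen phase we show that the value falls below $R^\star$ and that concentration fails, but we do not identify the optimum. Whether the critics of Lemma 5 are optimal there remains open.

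## References

- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.
- A. Bovier, I. Kurkova and M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.*, 2002.
- M. Cattaneo, R. Masini and W. Underwood. Sharp anti-concentration inequalities for extremum statistics via copulas. arXiv:2502.07699, 2025.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- A. De, S. Nadimpalli and R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.
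- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- T. Ginsberg, Z. Liang and R. Krishnan. A learning based hypothesis test for harmful covariate shift. *ICLR*, 2023.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
- P. Long and R. Servedio. Consistency versus realizable H-consistency for multiclass classification. *ICML*, 2013.
- N. Marchant, A. Cullen, F. Liu and S. Erfani. On the Bayes inconsistency of disagreement discrepancy surrogates. *ICLR*, 2026. arXiv:2512.05931.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
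- M. Pagliardini, M. Jaggi, F. Fleuret and S. Karimireddy. Agree to disagree: diversity through disagreement for better transferability. *ICLR*, 2023.
- D. Panchenko. A note on Talagrand's positivity principle. arXiv:0708.2453, 2007.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- E. Rosenfeld and S. Garg. (Almost) provable error bounds under distribution shift via disagreement discrepancy. *NeurIPS*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## Appendix A. Nearly Active Facets

We use three standard facts in the appendices.

- **Prékopa's theorem.** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **The Gaussian Poincaré inequality.** A $1$-Lipschitz function of $X$ has variance at most one.
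- **Sudakov's inequality.** A finite set $\mathcal N$ of width $w(\mathcal N)=\mathbb E\max_{\nu\in\mathcal N}\nu\cdot X$ contains a $\delta$-net whose size $J$ satisfies $\delta\sqrt{\log J}\le C_0w(\mathcal N)$, with $C_0$ universal (Vershynin, 2018).

Put $L=\sqrt{2\log K}$. Let $\mathcal G_K$ consist of the functions $g=\max_ig_i$, in any dimension, formed from at most $K$ affine functions $g_i$ with distinct unit gradients $\nu_i$. Write $\nu(x)=\nabla g(x)$, which is defined almost everywhere. Recall that
$$\mathbb E\max_i\nu_i\cdot X\le L,\qquad\Pr\big(\max_i\nu_i\cdot X>L\big)\le K\bar\Phi(L)\to0.\tag{4}$$
With $z^-=\max(-z,0)$, define
$$\mathcal N_r(x)=\{\nu_i:g_i(x)\ge g(x)-r\},\qquad\omega_r(x)=\max_{\nu,\nu'\in\mathcal N_r(x)}(\nu\cdot\nu')^-.$$

**Lemma 11.** *For each fixed $R$, we have $\sup_{g\in\mathcal G_K}\mathbb E\,\omega_{R/L}(X)\to0$.*

*Proof.* Let $Y_\tau$ be a Brownian motion at time $1-\tau$, and let $X=Y_0$. With $Z$ an independent standard Gaussian, put
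$$\bar g_\tau(x)=\mathbb Eg(x+\sqrt\tau Z),\qquad\bar\nu_\tau=\nabla\bar g_\tau(Y_\tau)=\mathbb E[\nu(X)\mid Y_\tau],\qquad\varphi(\tau)=\mathbb E|\bar\nu_\tau|^2.$$
The function $\varphi$ is nonincreasing and takes values in $[0,1]$. For constants $C,M_0,M$, set $r=R/L$, $c=C/L$, $\tau_0=M_0/L^2$ and $\tau=M/L^2$. Let $X'$ be a conditionally independent copy of $X$ given $Y_\tau$, and define
$$\Gamma(x,x')=\max_{i,j}\big[g_i(x)+g_j(x')-c\,\nu_i\cdot\nu_j\big]-g(x)-g(x').$$

*Step 1: $\mathbb E\Gamma(X,X)\le\mathbb E\Gamma(X,X')$.* Replace the maximum over $(i,j)$ by $b^{-1}\log\sum_{i,j}\exp(b[\,\cdot\,])$. Let $\mu_{ij}$ be the associated softmax weights, and let $\tilde\mu$ be the product of their marginals. By Gaussian integration by parts, the derivative of the expected smooth maximum with respect to the correlation of its two arguments is
$$b\,\mathbb E\sum_{i,j}(\mu_{ij}-\tilde\mu_{ij})\,\nu_i\cdot\nu_j.$$
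Functions of $i$ alone or of $j$ alone have the same mean under $\mu$ and $\tilde\mu$. Hence
$$0\le\sum_{i,j}(\mu_{ij}-\tilde\mu_{ij})\log\frac{\mu_{ij}}{\tilde\mu_{ij}}=-bc\sum_{i,j}(\mu_{ij}-\tilde\mu_{ij})\,\nu_i\cdot\nu_j.$$
The derivative is therefore nonpositive. Let $b\to\infty$.

*Step 2: a lower bound on $\mathbb E\Gamma(X,X)$.* Put $a_i=\Pr(\nu(X)=\nu_i\mid Y_{\tau_0})$ and $F=g(X)-\sum_ia_ig_i(X)\ge0$. Averaging over $(i,j)$ with weights $a_ia_j$ gives $\Gamma(X,X)\ge-c|\bar\nu_{\tau_0}|^2-2F$. Also,
$$\mathbb EF=\mathbb E\,\nu(X)\cdot(X-Y_{\tau_0})=\tau_0\,\mathbb E\,\nu(X)\cdot X\le\tau_0L.$$
If $\omega_r(X)>0$, a pair attaining it gives $\Gamma(X,X)\ge c\,\omega_r(X)-2r$. In all cases $\Gamma(X,X)\ge c\,\omega_r(X)-c|\bar\nu_{\tau_0}|^2-2r-2F$, so
$$\mathbb E\Gamma(X,X)/c\ge\mathbb E\omega_r(X)-\varphi(\tau_0)-2(R+M_0)/C.\tag{5}$$

*Step 3: an upper bound on $\mathbb E\Gamma(X,X')$.* Since $\Gamma\ge-c$, a maximizing pair $(\nu,\nu')$ lies in $\mathcal N_{2c}(X)\times\mathcal N_{2c}(X')$. For $|e|\le1$, put
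$$\Theta(x,e)=\max_{\nu\in\mathcal N_{2c}(x)}\big((\bar\nu_\tau-\nu)\cdot e\big)^+.$$
This is at most $2$ and is $2$-Lipschitz in $e$. The identity $-\nu\cdot\nu'=-|\bar\nu_\tau|^2+(\bar\nu_\tau-\nu)\cdot\nu'+(\bar\nu_\tau-\nu')\cdot\bar\nu_\tau$ gives
$$\Gamma(X,X')/c\le-|\bar\nu_\tau|^2+\max_{e\in\mathcal N_{2c}(X')}\Theta(X,e)+\Theta(X',\bar\nu_\tau).\tag{6}$$

Consider first a fixed $e$. Let $s=\Lambda\sqrt\tau$ for a constant $\Lambda$. Every $\nu\in\mathcal N_{2c}(X)$ satisfies
$$s(\bar\nu_\tau-\nu)\cdot e\le\big[g(X-se)-g(X)+s\,\bar\nu_\tau\cdot e\big]+2c.$$
Given $Y_\tau$, the bracket has standard deviation at most $2\sqrt\tau$. To bound its mean, let $\chi^2=\mathbb E[|\bar\nu_{\tau/2}-\bar\nu_\tau|^2\mid Y_\tau]$. The likelihood ratio for shifting $N(0,\tau I/2)$ by $z$ has second moment $e^{2|z|^2/\tau}$, so Cauchy–Schwarz gives
$$|\nabla\bar g_\tau(Y_\tau+z)-\bar\nu_\tau|\le e^{|z|^2/\tau}\chi.$$
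The conditional mean of the bracket is thus at most $se^{\Lambda^2}\chi$ in absolute value. Consequently, for every $e$,
$$\mathbb E[\Theta(X,e)\mid Y_\tau]\le e^{\Lambda^2}\chi+(2+2C/\sqrt M)/\Lambda.$$
The right side does not depend on $e$, and its mean is at most
$$\varepsilon:=e^{\Lambda^2}\sqrt{\varphi(\tau/2)-\varphi(\tau)}+(2+2C/\sqrt M)/\Lambda.$$

Next, $g(X'+Z/L)\ge g(X')-2c+L^{-1}\max_{\nu\in\mathcal N_{2c}(X')}\nu\cdot Z$. By (4),
$$\mathbb Eg(X'+Z/L)-\mathbb Eg(X')\le\big(\sqrt{1+L^{-2}}-1\big)L\le1/L.$$
Therefore $\mathbb Ew(\mathcal N_{2c}(X'))\le2C+1$. By the inequalities of Sudakov and Markov, $\mathcal N_{2c}(X')$ has a $\delta$-net of size at most $J$, except with probability at most $C_0(2C+1)/(\delta\sqrt{\log J})$. Condition on $(Y_\tau,X')$ and sum over this net in (6). This yields
$$\mathbb E\Gamma(X,X')/c\le-\varphi(\tau)+2\delta+\frac{2C_0(2C+1)}{\delta\sqrt{\log J}}+(J+1)\varepsilon.\tag{7}$$

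*Step 4: limits.* Take any sequence of functions in $\mathcal G_K$. Pass to a subsequence on which $\varphi(M/L^2)$ converges for every $M\in\{1,2,4,\dots\}$. These limits are monotone in $M$, so they converge as $M\to\infty$. Step 1, (5) and (7) give
$$\mathbb E\omega_r(X)\le\varphi(\tau_0)-\varphi(\tau)+\frac{2(R+M_0)}C+2\delta+\frac{2C_0(2C+1)}{\delta\sqrt{\log J}}+(J+1)\varepsilon.$$
Send $K,M,\Lambda,J,1/\delta,C,M_0$ to infinity in that order, with $M$ and $M_0$ powers of two. The right side tends to zero. ∎

## Appendix B. Proof of Lemma 4

The claim is trivial for $A=\mathbb R^n$. Otherwise write $A=\{g\le0\}$ with $g\in\mathcal G_K$, and take any sequence of such functions. By Helly's selection theorem, we may assume that $G_K(b)=\Pr(g(X)\le b/L)$ converges for every $b$ to a nondecreasing function $G$. We will show that
$$G(b')-G(b)\le\int_b^{b'}G\log(1/G)\qquad\text{for all }b<b'.\tag{8}$$

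This suffices. Indeed, (8) makes $G$ Lipschitz with $G'\le G\log(1/G)$ almost everywhere. Integrating gives $G(-s')\ge G(0)^{e^{s'}}$ for $s'\ge0$. By (4), with probability $1-o(1)$,
$$g(\sigma_KX)\le g(X)+(\sigma_K-1)L\le g(X)+(\sigma_K^2-1)(\log K)/L.$$
Hence $\liminf\Pr(\sigma_KX\in A)\ge G(-s')$ for every $s'>s$, and we let $s'\downarrow s$.

*Step 1: local polytopes.* Write $X=Y+\sqrt\tau Z$ with $Y\sim N(0,(1-\tau)I)$ independent of $Z$. Given $Y$ and a level $a$, the event $g(X)\le a$ says that $Z$ lies in
$$Q=\{z:\nu_i\cdot z\le d_i\text{ for all }i\},\qquad d_i=(a-g_i(Y))/\sqrt\tau.$$
Let $P$ be the Gaussian measure of $Q$, and let $k_i$ be the Gaussian surface measure of its $i$th facet. Except at one value of $a$, the set $Q$ is empty or has an interior, and $k_i=\partial P/\partial d_i$. Ratios with denominator $P=0$ are read as zero.

Fix $C>0$. Let $k_{\rm in}$ and $k_{\rm out}$ be the sums of $k_i$ over $d_i\le C$ and over $d_i>C$. Let $\psi=\phi/\Phi$, which is decreasing. We claim that
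$$k_{\rm in}\le C+1,\qquad\sum_jk_j(\nu_i\cdot\nu_j)^+\ge P\,\psi(d_i)\quad\text{for all }i.\tag{9}$$
The first bound is Nazarov's argument. The outward prisms over the facets are disjoint, and they have measures $k_i\bar\Phi(d_i)/\phi(d_i)$. This is at least $k_i/(C+1)$ when $d_i\le C$.

For the second bound, slice $Q$ by lines parallel to $\nu_i$. A nonempty slice has an upper endpoint $z\le d_i$, and its measure is at most $\Phi(z)\le\phi(z)/\psi(d_i)$. The Gaussian integral of $\phi(z)$ over these slices equals $\sum_jk_j(\nu_i\cdot\nu_j)^+$.

Put $\psi_M=\min(\psi,M)$. We deduce that
$$\Big|\sum_ik_i\nu_i\Big|^2\ge P\sum_{d_i\le C}k_i\psi_M(d_i)-3(C+1)k_{\rm out}-(C+1)^2\omega_{2C\sqrt\tau}(Y)-M(C+1)\bar\Phi(C).\tag{10}$$
If some $d_j<-C$, then $P\le\bar\Phi(C)$ and the right side is nonpositive. Otherwise every normal with $d_i\le C$ belongs to $\mathcal N_{2C\sqrt\tau}(Y)$. The left side is then at least
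$$\sum_{d_i\le C}\sum_jk_ik_j(\nu_i\cdot\nu_j)^+-3k_{\rm in}k_{\rm out}-k_{\rm in}^2\,\omega_{2C\sqrt\tau}(Y),$$
and (9) applies.

*Step 2: entropy.* As $Y$ follows a Brownian motion up to time one, $P$ is a martingale that starts at $G_K(La)$. Its gradient in $Y$ is $-\tau^{-1/2}\sum_ik_i\nu_i$. Itô's formula for the nonnegative function $P\log(1/P)$ gives
$$G_K(La)\log\frac1{G_K(La)}\ge\int_0^1\mathbb E\frac{|\sum_ik_i\nu_i|^2}{P}\,\frac{d\tau}{2\tau}.$$
Integrate over $a\in I=[b/L,b'/L]$ and substitute $\tau=v^2/L^2$. We obtain
$$\int_b^{b'}G_K\log\frac1{G_K}\ge\int_0^L\mathcal J_K(v)\,dv,\qquad\mathcal J_K(v)=\int_I\mathbb E\frac{|\sum_ik_i\nu_i|^2}{P}\,\frac{da}{\sqrt\tau}.\tag{11}$$

*Step 3: the limit of $\mathcal J_K$.* Fix $v>0$. Given $Y$, the maximizing index and the value $g(X)$ have joint density $k_i/\sqrt\tau$ at $(i,a)$. At this random pair, $d_i$ equals $D:=\nu(X)\cdot Z$. The corresponding value $P_*$ of $P$ is uniform on $[0,1]$, because $P$ is the continuous conditional distribution function of $g(X)$.

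Write $Z=\sqrt\tau X+\sqrt{1-\tau}Z'$ with $Z'$ independent of $X$. Then $\zeta=\nu(X)\cdot Z'$ is standard normal and independent of $X$. By (4),
$$D\le v+\sqrt{1-\tau}\,\zeta\qquad\text{with probability }1-o(1).\tag{12}$$

Replace the denominator in $\mathcal J_K$ by $P+\varepsilon$ and insert (10). The main term becomes
$$\mathbb E\Big[\frac{P_*}{P_*+\varepsilon}\,\psi_M(D);\ D\le C,\ g(X)\in I\Big].$$
By (12), its lower limit is at least
$$\big(G(b')-G(b)\big)\,\mathbb E\psi_M(v+\zeta)-M\bar\Phi(C-v)-M\varepsilon\log(1+1/\varepsilon).$$
In the three error terms, use $P+\varepsilon\ge\varepsilon$ and $|I|/\sqrt\tau=(b'-b)/v$. The term containing $\omega$ vanishes by Lemma 11, applied to $g(\sqrt{1-\tau}\,\cdot)/\sqrt{1-\tau}$. The other two have upper limit at most
$$\frac{C+1}\varepsilon\Big(3\bar\Phi(C-v)+\frac{M(b'-b)}v\,\bar\Phi(C)\Big).$$
Let $C\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. This gives
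$$\liminf_K\mathcal J_K(v)\ge\big(G(b')-G(b)\big)\,\mathbb E\psi(v+\zeta).$$
Finally, $\int_0^\infty\mathbb E\psi(v+\zeta)\,dv=-\mathbb E\log\Phi(\zeta)=1$. Fatou's lemma in (11) proves (8). ∎

## Appendix C. Proofs for Section 4.2

From now on, $\eta$ is a standard exponential variable independent of everything else, and $V=\log\eta$. The density of $V$ is log-concave, and $\Pr(V\ge v)=\exp(-e^v)$.

**Proof of Lemma 5.** Let $\mathcal C$ be the $J=\lfloor K/\log K\rfloor$ least likely classes, so that $\pi(\mathcal C)\le1/\log K$. Choose $a$ with $J\bar\Phi(a)=c_0/\mathbb E\eta^{-1/\beta}$, and note that $a^2\sim2\log K$. Row $c$ of $W$ is $\beta a e_c$ for $c\in\mathcal C$, and is zero otherwise. Set $B_{yy}=0$. For $c\ne y$, set $B_{cy}=-\beta a^2$ if $c\in\mathcal C$, and $B_{cy}=-K$ otherwise.

For $y\notin\mathcal C$, the odds are $\tilde u(x)=\sum_{c\in\mathcal C}e^{\beta a(x_c-a)}$ plus a constant in $[0,Ke^{-K}]$. This constant changes the transforms by $o(1)$ and raises the surrogate by at most $o(1)$. For $\sigma'\in\{1,\sigma\}$,
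$$\mathbb Ee^{-\lambda\tilde u(\sigma'X)}=\Big(1-\mathbb E\,\bar\Phi\Big(\frac{a+z/a}{\sigma'}\Big)\Big)^J,\qquad z=\frac{V-\log\lambda}\beta.$$
For fixed $z$, the ratio $\bar\Phi((a+z/a)/\sigma')/\bar\Phi(a/\sigma')$ tends to $e^{-z}$. By log-concavity of $\bar\Phi$, it is at most $e^{-\kappa z}$ for all real $z$, where $\kappa\to1$. Moreover, $\bar\Phi(a/\sigma)/\bar\Phi(a)\to m$. Since $\beta>1$, dominated convergence gives the stated limits.

We may also pass to the limit in (1). Near $\lambda=0$, the same bound gives $1-\mathbb Ee^{-\lambda\tilde u(X)}=O(\lambda^{\kappa/\beta})$. For large $\lambda$, note that $\mathbb Ee^{-\lambda\tilde u(\sigma X)}$ is log-concave in $\log\lambda$ by Prékopa's theorem. Its limit is strictly decreasing, so it is uniformly $O(\lambda^{-\delta})$ for some $\delta>0$.

For $y\in\mathcal C$, the odds are $e^{-\beta ax_y}$ times a sum of the same kind with $J-1$ terms. Both losses are $1$-Lipschitz in $\log u$, so the conditional surrogate is $O(a)$. These labels contribute $O(a/\log K)=o(1)$. ∎

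**Proof of Proposition 6.** Given $y$, the agreement region is, up to a null set, empty or an intersection of fewer than $K$ halfspaces. Lemma 4 gives the upper bound. For the critics of Lemma 5, Lemma 3 gives $\mathbb E\,\mathrm d[f_K^\lambda]\to p-p^m$, where $p=\exp(-c_0\lambda^{1/\beta})$ can be any number in $(0,1)$. The maximum is at $p=m^{-1/(m-1)}$. ∎

**Proof of Proposition 7.** Under both distributions, $x$ has conditional mean zero given $y$. By Jensen's inequality, replacing $W$ by zero increases neither term of the objective. Cross-entropy is strictly convex modulo constant vectors, so the source term strictly decreases unless all rows of $W$ are equal. ∎

## Appendix D. Proofs for Sections 4.3 and 4.4

Put $t=\log m$ and define
$$\Psi_S(z)=\int_z^\infty e^{-e^v}\,dv,\qquad\Psi_T(z)=\int_{-\infty}^z\big(1-e^{-e^v}\big)\,dv.$$
Both functions are positive, strictly convex and $1$-Lipschitz. Suppose $\Xi_S$ and $\Xi_T$ have survival functions $z\mapsto\mathcal L_S(e^z)$ and $z\mapsto\mathcal L_T(e^z)$. Then the integral (1) equals
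$$\mathbb E\Psi_S(\Xi_S)+\alpha\,\mathbb E\Psi_T(\Xi_T).\tag{13}$$

Given $y$, the odds of a linear critic are a sum of at most $K$ exponentials of affine functions of $x$. We call any such nonempty sum an *odds function*. Its logarithm is convex, and its risk is
$$\rho(u)=\mathbb E\log(1+u(X))+\alpha\,\mathbb E\log(1+1/u(\sigma X)).$$

The first lemma constrains the possible limits of odds functions.

**Lemma 12.** *Let $u_K$ be odds functions of bounded risk, and suppose that $u_K(X)$ and $u_K(\sigma X)$ converge in law on $[0,\infty]$ to $U_S$ and $U_T$. Then $\Xi_S=V-\log U_S$ and $\Xi_T=V-\log U_T$ are finite and integrable. For $i\in\{S,T\}$, define $q_i$ and $\delta_i$ by*
$$\Pr(\Xi_i\ge q_i(v))=\exp(-e^v),\qquad\delta_i(v)=q_i(v)-(v-\log u_i).$$
*For every integrable random variable $H\ge0$ with $\mathbb EH\ge t$, and every $v\in\mathbb R$,*
$$\delta_T(v)\ge\mathbb E\,\delta_S(v-H).\tag{14}$$

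*Proof. Step 1: finiteness.* Bounded risk gives $U_S<\infty$ and $U_T>0$ almost surely. Inequality (2) holds for a single odds function by the same proof, so
$$\mathbb Ee^{-\lambda U_T}\ge(\mathbb Ee^{-\lambda U_S})^m.\tag{15}$$
Letting $\lambda\to0$ and $\lambda\to\infty$ shows that $U_T<\infty$ and $U_S>0$ almost surely. Each survival function $\Pr(\Xi_i\ge z)=\mathbb E\exp(-e^zU_i)$ therefore decreases continuously and strictly from one to zero. In particular $q_i$ is well defined, and $q_i(V)$ has the law of $\Xi_i$.

*Step 2: other noise levels.* Let $\gamma(s)=1-(s/t)(1-1/\sigma)$. For fixed $s\ge0$, this is eventually positive, and $(\gamma(s)^{-2}-1)\log K\to s$. Where $\gamma(s)>0$, define
$$F_K(s,z)=\Pr\Big(\gamma(s)\log u_K\big(X/\gamma(s)\big)\le V-z\Big).$$
The perspective of a convex function is jointly convex. The event above is therefore a convex set in $(X,V,s,z)$. By Prékopa's theorem, $F_K$ is log-concave in $(s,z)$. Its superlevel sets are convex, so the solution $z=q_K(s,v)$ of $F_K(s,z)=\exp(-e^v)$ is concave in $s$.

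For fixed $s$ and $z$, the law of $(V-z)/\gamma(s)$ tends to that of $V-z$ in total variation. Hence
$$F_K(s,z)=\mathbb E\exp\big(-e^zu_K(X/\gamma(s))\big)+o(1).$$
Since $\gamma(t)=1/\sigma$, this gives $q_K(t,v)\to q_T(v)$. Apply Lemma 4 at level $s$, as in (2), to get $\liminf_KF_K(s,z)\ge\Pr(\Xi_S\ge z)^{e^s}$. For $z<q_S(v-s)$, the right side exceeds $\exp(-e^v)$. Thus
$$\liminf_Kq_K(s,v)\ge q_S(v-s).$$
By concavity, $q_T(v)\ge\mathbb Eq_S(v-H)$ for every finitely supported $H\ge0$ with mean $t$. Since $\log u_T=\log u_S+t$, this is (14) for such $H$.

*Step 3: general $H$.* The function $-\log\mathbb Ee^{-\lambda U_S}$ is concave and vanishes at zero, so its ratio to $\lambda$ is nonincreasing. Taking $\lambda=e^{q_S(v)}$ shows that $\delta_S$ is nondecreasing.

Fix $v$, and let $\hat\delta$ be the least concave majorant of $s\mapsto\delta_S(v-s)$ on $[0,\infty)$. It is finite and has its maximum at zero, so it is nonincreasing. Its value at $t$ is the supremum of finite averages with mean $t$, so Step 2 gives $\hat\delta(t)\le\delta_T(v)$. By Jensen's inequality,
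$$\mathbb E\delta_S(v-H)\le\hat\delta(\mathbb EH)\le\hat\delta(t)\le\delta_T(v).$$

*Step 4: integrability.* By Fatou's lemma, (13) is finite. This makes $\Xi_S^-$ and $\Xi_T^+$ integrable. By (15), $\Pr(\Xi_T<z)\le m\Pr(\Xi_S<z)$, so $\Xi_T^-$ is integrable. Finally, the survival function of $\Xi_S$ is log-concave, being the limit of $F_K(0,\cdot)$. It tends to zero and hence decays exponentially, so $\Xi_S^+$ is integrable. ∎

We now choose the random level $H$. By (3), the two functions
$$e^{-z}e^{-z/u_S}\qquad\text{and}\qquad\alpha e^{-z}\big(1-e^{-z/u_T}\big)$$
have the same integral over $z>0$, namely $\kappa_0=u_S/(1+u_S)=\alpha/(1+u_T)$. Let $A_S$ and $A_T$ have these densities, respectively, after division by $\kappa_0$. Put $\theta=u_T/(1+u_T)$. Let $N$ be independent of $A_T$, with $\Pr(N=k)=(1-\theta)\theta^k$ for $k\ge0$, and set
$$H=\log(1+1/u_S)+N\log(1+1/u_T).$$

**Lemma 13.** *The variable $\log A_T-H$ has the law of $\log A_S$, and $\mathbb EH$ equals the left side of $(\star)$.*

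*Proof.* The density of $A_T$ is $(e^{-z}-e^{-z/\theta})/(1-\theta)$. The density of $\theta^NA_T$ is therefore the telescoping sum
$$\sum_{k\ge0}\big(e^{-z/\theta^k}-e^{-z/\theta^{k+1}}\big)=e^{-z}.$$
So $e^{-H}A_T$ is exponential with rate $1+1/u_S$, as is $A_S$. The second claim follows from $\mathbb EN=u_T$. ∎

Together, the two lemmas determine the optimum for a single reference label.

**Lemma 14.** *Assume $(\star)$. Along any sequence of $K$ tending to infinity, if odds functions satisfy $\limsup\rho(u_K)\le R^\star$, then $u_K(X)\to u_S$ and $u_K(\sigma X)\to u_T$ in probability, and $\rho(u_K)\to R^\star$.*

*Proof.* Pass to a subsequence as in Lemma 12. By Fatou's lemma and (13),
$$R^\star\ge\mathbb E\Psi_S(q_S(V))+\alpha\,\mathbb E\Psi_T(q_T(V)).\tag{16}$$
Convexity gives the tangent bounds
$$\begin{aligned}\Psi_S(q_S(V))&\ge\Psi_S(V-\log u_S)-e^{-\eta/u_S}\,\delta_S(V),\\ \Psi_T(q_T(V))&\ge\Psi_T(V-\log u_T)+\big(1-e^{-\eta/u_T}\big)\,\delta_T(V).\end{aligned}$$
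All terms are integrable. Taking expectations, the right side of (16) is at least
$$R^\star+\kappa_0\big(\mathbb E\delta_T(\log A_T)-\mathbb E\delta_S(\log A_S)\big).$$
Condition $(\star)$ says that $\mathbb EH\ge t$. By (14) and Lemma 13,
$$\mathbb E\delta_T(\log A_T)\ge\mathbb E\delta_S(\log A_T-H)=\mathbb E\delta_S(\log A_S).$$
Both tangent bounds must therefore be equalities almost surely. Strict convexity forces $\delta_S=\delta_T=0$ almost everywhere. Thus $\mathbb Ee^{-\lambda U_i}=e^{-\lambda u_i}$ for all $\lambda>0$, so $U_i=u_i$ almost surely. Since this holds for every subsequential limit, the odds converge in probability. Fatou's lemma then gives $\liminf\rho(u_K)\ge R^\star$. ∎

**Proof of Theorem 8.** Apply Lemma 5 with $c_0=u_S$. By (13), for every $\beta>1$,
$$\limsup_K\inf_{\mathcal H}\hat{\mathrm d}_\alpha\le\mathcal R(\beta):=\mathbb E\Psi_S\big(\beta(V-\log u_S)\big)+\alpha\,\mathbb E\Psi_T\big(\beta(V-\log u_T)\big).\tag{17}$$
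The function $\mathcal R$ is differentiable, and $\mathcal R(1)=R^\star$. By Lemma 13,
$$\mathcal R'(1)=\kappa_0\Big(\mathbb E\log\frac{A_T}{u_T}-\mathbb E\log\frac{A_S}{u_S}\Big)=\kappa_0(\mathbb EH-t).\tag{18}$$

Suppose $(\star)$ holds. By a subsequence argument, Lemma 14 has two uniform consequences.

- Every odds function has risk at least $R^\star-o(1)$.
- For every $\varepsilon>0$ there is $\delta>0$ such that, for large $K$, the bound $\rho(u)\le R^\star+\delta$ implies
$$\Pr(|u(X)-u_S|>\varepsilon)+\Pr(|u(\sigma X)-u_T|>\varepsilon)\le\varepsilon.$$

Now $\hat{\mathrm d}_\alpha[f]=\sum_y\pi_y\,\rho(u(y,\cdot))$. The first consequence, together with (17) as $\beta\downarrow1$, shows that the infimum tends to $R^\star$. Along a minimizing sequence, Markov's inequality then shows that the labels with risk above $R^\star+\delta$ have vanishing $\pi$-mass. The second consequence completes part 1.

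Suppose $(\star)$ fails. Then (18) is negative, so $\mathcal R(\beta)<R^\star$ for some $\beta>1$. If the source odds converged to a constant $c\in[0,\infty]$ along a subsequence, then (1), (2) and Fatou's lemma would give
$$\liminf\hat{\mathrm d}_\alpha[f_K]\ge\log(1+c)+\alpha\log(1+1/(mc))\ge R^\star$$
along that subsequence. For a minimizing sequence this contradicts (17). ∎

**Proof of Corollary 9.** By (3), $u_S<\alpha\le1$. Theorem 8 gives $S(u<1)\to1$, so the source agreement rate tends to one. Lemma 4, applied conditionally on $y$, gives the same conclusion on the target.

For $\alpha=1$, equation (3) gives $u_S=1/r$ and $u_T=r$ with $r=\sqrt m$. Condition $(\star)$ becomes $(r+1)\log(1+1/r)-\log r\ge0$. The left side is positive at $r=1$, tends to $-\infty$, and has derivative $\log(1+1/r)-2/r<0$. ∎

**Proof of Corollary 10.** By Lemma 3 and Theorem 8,
$$\mathbb E\,\mathrm d[f_K^\lambda]\to e^{-\lambda u_S}-e^{-\lambda u_T}=\Delta(m).$$
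By Proposition 6, the nonnegative variable $\sup_{\mathcal H}\mathrm d-\mathrm d[f_K^\lambda]$ has mean tending to zero.

Condition $(\star)$ is equivalent to $u_T/(1+u_S)\le(1+1/u_T)^{u_T}$. The right side always exceeds one, and it is at least two when $u_T\ge1$. So the condition holds whenever $u_T\le2$. Finally, (3) gives $u_T<\alpha m$. ∎
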